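\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\List}{\mathcal{L}}
\newcommand{\Short}{\mathcal{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\Pa}[2]{\mathbf{Pa}^{#1}_{#2}}
\newcommand{\In}{\mathbf{In}}
\newcommand{\Low}{\mathbf{Low}}
\newcommand{\Score}{\mathit{Score}}
\newcommand{\Gain}{\mathit{Gain}}
\newcommand{\load}{\mathit{load}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Greedy Splice Search: Nearly Matching the Best Planar or\\
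Bounded-Treewidth Bayesian Network on Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce Greedy Splice Search (GSS), a score-based algorithm for learning Bayesian networks whose guarantee holds for every finite data set and every decomposable score. For any fixed $k$ and $\eps$, GSS returns a DAG with at most $k$ parents per node that achieves a $1-\eps$ fraction of the score gain of the best such DAG that is planar, has bounded treewidth, or excludes a fixed minor. It needs no skeleton, superstructure or node order, and its running time is linear in the number of local scores. The best previous ratio was $1/k$. More generally, the result holds for any hereditary property whose DAGs fall into bounded pieces when a small fraction of their nodes is removed. We also prove matching lower bounds. For the classes named above, the running time of GSS depends on the accuracy as $2^{2^{O(1/\eps)}}$, and under the exponential time hypothesis this double exponential is necessary, already for planar networks of treewidth three. Among classes of skeletons closed under topological minors, GSS handles every class that admits an approximation scheme, unless $\mathrm{P}=\mathrm{NP}$.
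\end{abstract}

\section{INTRODUCTION}

Score-based structure learning asks for the DAG that maximizes a score on the data at hand. Chickering and Meek (2015) show that structural knowledge can make this search efficient. If the generative DAG has a suitable hereditary property, such as a bound on the number of parents, then their Selective Greedy Equivalence Search (SGES) finds its equivalence class with polynomially many score evaluations. That guarantee applies in the limit of large data, and only when the distribution is perfect with respect to a DAG over the observed variables. It does not bound the quality of the answer on any particular data set.

In this paper, we ask what structural knowledge is worth when both conditions are dropped. Suppose that some high-scoring network is a polytree, has small treewidth, or is planar. Can we efficiently find a network that scores about as well? The known results are discouraging. Finding the best polytree or the best network of treewidth two is NP-hard, and the best known approximation ratios tend to zero as the number of parents grows.

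We show that the answer is nevertheless yes. We measure a DAG by its \emph{gain}, the amount by which its score exceeds that of the empty graph. We call a property \emph{fragmentable} if every DAG that has it falls into pieces of bounded size after we remove an arbitrarily small fraction of the nodes. Our main result is that, for every hereditary fragmentable property $\Pi$ and every $\eps>0$, a greedy algorithm attains a $1-\eps$ fraction of the gain of every $k$-parent DAG with property $\Pi$, in time linear in the number of local scores. We call the algorithm \emph{greedy splice search}, or \emph{GSS}. In particular, GSS is an approximation scheme for the ordinary $k$-parent learning problem whenever an optimal network happens to have $\Pi$. The property concerns only the network that we compete with. Any set of at most $k$ variables may be a candidate parent set of any other variable.

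As in SGES, we use $\Pi$ to decide which operators must be examined. We do not use it to restrict the states that the search may visit. The returned DAG respects the parent bound but need not have $\Pi$, and we show that this relaxation cannot be avoided in general. It is useful because a small network with no incoming edges can be copied into \emph{any} DAG without creating a cycle and without changing the score of any other node. We call this operator a \emph{splice}.

We also determine how far the result can be taken. The dependence of GSS on $1/\eps$ is doubly exponential, and we prove that this is optimal under the exponential time hypothesis. A bound on the number of parents is not enough by itself, and neither is planarity of the skeleton by itself. Our results concern what is possible in polynomial time; the constants that we obtain are far too large for practical use.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} presents GSS, its guarantee and its running time. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclude} discusses what remains open. The appendices contain the longer proofs.

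\section{RELATED WORK}\label{sec:related}

Guarantees for structure learning can be grouped by what they assume: something about the distribution, something about the candidate edges, or nothing at all.

The first group includes the large-sample optimality of greedy equivalence search (Chickering, 2002), its polynomial variants (Chickering and Meek, 2015; Chickering, 2020), and recent bounds on the number of independence tests (Franquesa Mon\'es et al., 2026). All of these assume perfectness. Without it, the large-sample problem is NP-hard (Chickering et al., 2004). H\"offgen (1993) shows that logarithmically many records suffice to learn a network with boundedly many parents to small error per variable, but gives no efficient algorithm. Abbeel et al.\ (2006) give an efficient algorithm that returns a factor graph when the number of children is bounded as well.

In the second group, the learner is given a sparse graph that contains every allowed edge. Ordyniak and Szeider (2013) and Ganian and Korchemna (2021) give exact algorithms when this \emph{superstructure} is tree-like. Bhattacharyya et al.\ (2024) learn from arbitrary distributions when a chordal skeleton is known. Friedman et al.\ (1999) build a sparse superstructure heuristically. One step of our algorithm is a version of their idea with a worst-case guarantee.

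With no assumptions, the problem is polynomial when each node has one parent (Chow and Liu, 1968; Edmonds, 1967) and NP-hard when it has two (Chickering, 1996). It remains NP-hard when the answer must be a polytree (Dasgupta, 1999), have bounded treewidth (Karger and Srebro, 2001; Korhonen and Parviainen, 2013), or have components of three nodes (Gr\"uttemeier and Komusiewicz, 2022). The results closest to ours are two approximation algorithms. Karger and Srebro (2001) obtain a $1/(8^k\,k!\,(k+1)!)$ fraction of the best likelihood gain at treewidth $k$, with a model that itself has treewidth $k$. Ziegler (2008) obtains a $1/k$ fraction of the best gain with $k$ parents. To our knowledge, $1/k$ was also the best ratio known against the restricted classes considered here. Harviainen et al.\ (2026) give exact and approximate algorithms for the case in which the answer must be a polytree.

Several of our tools are borrowed. Approximation by fragmenting a graph is due to Lipton and Tarjan (1980), and trying all shifts of a periodic partition is familiar from Baker (1994). Mustafa and Ray (2010), Chan and Har-Peled (2012) and Har-Peled and Quanrud (2017) analyze local search with separators. Their arguments need separators in a graph that relates the current solution to the optimum, and they obtain these from the structure of the input. Our argument needs separators in the optimum alone. Our shortlists follow the bounded search tree for representative sets of Monien (1985). The way that we complete them follows the use of sunflowers to sparsify formulas and decision lists (Gopalan et al., 2013; Lovett et al., 2020).

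\section{NOTATION AND BACKGROUND}\label{sec:notation}

We write variables in upper case and sets of variables in bold. The set $\bV$ of all variables has size $n$. The parents of $X$ in a DAG $\G$ are $\Pa{\G}{X}$. The \emph{skeleton} of $\G$ is obtained by ignoring directions, and the \emph{moral graph} is obtained from the skeleton by joining all pairs of nodes that have a common child. The \emph{treewidth} of a DAG is that of its moral graph, and its \emph{components} are those of its skeleton. A property of DAGs is \emph{hereditary} if it passes to induced subgraphs.

\subsection{Scores and Gains}

The input gives, for each variable $X$, a list $\List_X$ of candidate parent sets and a local score $\Score(X,\bP)$ for each $\bP\in\List_X$. Each list contains the empty set, and each listed set is a subset of $\bV\setminus\{X\}$ with at most $k$ members. We let $N=\sum_X|\List_X|$. If all such sets are listed, then $N=O(n^{k+1})$. We treat $k\ge1$ as a constant, and we count an arithmetic operation on scores, including $\lfloor\log_2(\cdot)\rfloor$, as one step.

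A DAG is \emph{admissible} if all of its parent sets are listed. Its score is the sum of their local scores. We assume nothing else about the score, so the log-likelihood, BIC and BDe scores of any data set are all covered. Define
\[
g_X(\bP)=\Score(X,\bP)-\Score(X,\emptyset),
\qquad
\Gain(\G)=\sum_X g_X(\Pa{\G}{X}).
\]
Maximizing the gain is the same as maximizing the score.

The \emph{weight} of $X$ is $w_X=\max_{\bP\in\List_X}g_X(\bP)$, which is non-negative. We write $w(\bA)=\sum_{X\in\bA}w_X$ and $W=w(\bV)$. We will often use the fact that replacing the parents of $X$ by the empty set lowers the gain by at most $w_X$.

\section{GREEDY SPLICE SEARCH}\label{sec:main}

In this section, we define GSS, state its guarantee, and bound its running time. We begin with the properties that it can exploit. The following notion is due to Edwards and McDiarmid (1994), and is also known as hyperfiniteness.

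\begin{definition}[Fragmentable Property]
A property $\Pi$ is \emph{fragmentable} if for every $\gamma>0$ there is a positive integer $c_\Pi(\gamma)$ for which the following holds. From any DAG that has $\Pi$, we can remove at most a $\gamma$ fraction of the nodes so that every remaining component has at most $c_\Pi(\gamma)$ nodes.
\end{definition}

Given $\eps\in(0,1)$, let $\eta=1/\lceil 6(k+1)/\eps\rceil$, and let $t$ be the least positive integer with
\begin{equation}\label{eq:t}
(tk+1)^k(1-\eta^k)^t\le\eta .
\end{equation}
The other parameters are
\begin{equation}\label{eq:params}
L=t(tk+1)^k+1,\quad D=\frac{kL}{\eta},\quad J=\frac{k}{\eta},\quad
\gamma=\frac{\eta}{(D+1)2^J},\quad c=c_\Pi(\gamma).
\end{equation}
None of them depends on $n$, and $t$, $L$ and $D$ are polynomial in $1/\eps$. The number $c$ is all that GSS needs to know about $\Pi$.

The algorithm, shown in Figure~\ref{fig:gss}, has a \emph{selection phase} that makes the problem sparse and a \emph{splice phase} that searches greedily.

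\begin{figure}[t]
\hrule\medskip
Algorithm \textsc{Shortlist}$(X,\bC)$
\medskip\hrule
\begin{enumerate}
\item Repeat $t$ times, stopping early if no set is eligible: choose an eligible set of highest gain and add it to $\Short_X$. A set $\bP\in\List_X$ is \emph{eligible} if $\bP\supseteq\bC$, if $\bP$ has not been chosen in this call, and if its \emph{petal} $\bP\setminus\bC$ is disjoint from the petals already chosen in this call.
\item For each $U$ in a petal chosen in this call, run \textsc{Shortlist}$(X,\bC\cup\{U\})$.
\end{enumerate}
\hrule\medskip
Algorithm GSS$(\eps,\Pi)$
\medskip\hrule
\begin{enumerate}
\item For each $X$, set $\Short_X=\{\emptyset\}$ and run \textsc{Shortlist}$(X,\emptyset)$.
\item Compute the set of roots $\bR$.
\item For each shift $j=0,\dots,J-1$:
  \begin{enumerate}
  \item Start from the state in which every parent set is empty.
  \item While some splice is profitable, apply it.
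  \item Repair the state to obtain a DAG $\Hh_j$.
  \end{enumerate}
\item Return the best of $\Hh_0,\dots,\Hh_{J-1}$ and the baseline DAG.
\end{enumerate}
\hrule
\caption{Pseudo-code for building a shortlist and for GSS.}\label{fig:gss}
\end{figure}

\paragraph{The selection phase.}
We first compute a \emph{shortlist} $\Short_X\subseteq\List_X$ for every variable. In the recursion of \textsc{Shortlist}, the set $\bC$ has at most $k$ members and each call makes at most $tk$ further calls. There are therefore at most $(tk+1)^k$ calls for each variable, and $|\Short_X|\le L$.

We then choose a set of \emph{roots}. These variables will have no parents, so any other variable can use them freely. A call of \textsc{Shortlist} is \emph{full} if it chooses $t$ sets. A set $\bR_0$ \emph{serves} a full call if it contains one of the petals chosen in that call. Lemma~\ref{lem:roots} in the appendix computes a set $\bR_0$ with
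\begin{equation}\label{eq:roots}
w(\bR_0)+\sum_X w_X\cdot\#\{\text{full calls for $X$ not served by $\bR_0$}\}\le 2\eta W .
\end{equation}
Let $\load(U)$ be the total weight of the variables whose shortlists mention $U$. The roots are
\[
\bR=\bR_0\cup\bR_1,\qquad \bR_1=\{U:\load(U)\ge D\,w_U\}.
\]
Every variable outside $\bR$ has positive weight.

\paragraph{The splice phase.}
Fix a shift $j$. The \emph{band} of a variable $X\notin\bR$ is the integer
\[
\big\lfloor(\lfloor\log_2 w_X\rfloor+j)/J\big\rfloor .
\]
Two weights in the same band differ by a factor of less than $2^J$. For $\bP\in\Short_X$, let $\In_X(\bP)$ be the members of $\bP\setminus\bR$ in the same band as $X$, and let $\Low_X(\bP)$ be those in a lower band. The \emph{adjusted gain} of $\bP$ is
\[
a_X(\bP)=g_X(\bP)-w(\Low_X(\bP)).
\]
Thus $X$ pays the full weight of any parent that it takes from a lower band. Note that $a_X(\bP)\le w_X$ and $a_X(\emptyset)=0$.

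A \emph{state} assigns a set $\bP_X\in\Short_X$ to each $X\notin\bR$ so that the \emph{inner edges}, which lead to $X$ from the members of $\In_X(\bP_X)$, form no directed cycle. The \emph{value} of a state is $\sum_{X\notin\bR}a_X(\bP_X)$.

\begin{definition}[Splice]
A \emph{splice} consists of a non-empty set $\bA\subseteq\bV\setminus\bR$ of at most $c$ variables and a set $\bP'_X\in\Short_X$ for each $X\in\bA$. We require that $\In_X(\bP'_X)\subseteq\bA$, and that these inner edges form a connected DAG on $\bA$. Applying the splice replaces $\bP_X$ by $\bP'_X$ for every $X\in\bA$. The splice is \emph{profitable} if this raises the value by more than $\eta\,w(\bA)$.
\end{definition}

A splice can be applied to every state. Afterwards no inner edge enters $\bA$ from outside, so a directed cycle would lie entirely inside or entirely outside $\bA$, and neither is possible.

To \emph{repair} a state, we give the empty parent set to every root and to every variable in $\bigcup_X\Low_X(\bP_X)$. Every other variable $X$ keeps $\bP_X$. Finally, the \emph{baseline} DAG is an admissible DAG with gain at least $W/(k+1)$; Lemma~\ref{lem:baseline} constructs one.

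\subsection{FINITE-SAMPLE CORRECTNESS}

The following theorem is our main result.

\begin{theorem}\label{th:main}
Let $\Pi$ be hereditary and fragmentable, and let $\eps\in(0,1)$. For any lists and any local scores, GSS returns an admissible DAG $\Hh$ such that
\[
\Gain(\Hh)\ge(1-\eps)\,\Gain(\G)
\]
for every admissible DAG $\G$ that has $\Pi$.
\end{theorem}

The proof is in the appendix. It shows that, apart from edges out of the roots, any DAG $\G$ can be replaced by one of its own \emph{subgraphs} that uses only shortlisted parent sets and has almost the same gain. We can therefore fragment the replacement just as we would fragment $\G$. Each fragment is a splice, and none of these splices is profitable when the search stops.

\medskip\noindent\textbf{Example:}
Take a family of triples of variables. Give a variable gain one if it forms one of these triples with its two parents, and list no other non-empty parent sets. Let $\Pi$ say that all components have at most three nodes. A best DAG with $\Pi$ corresponds to a largest collection of disjoint triples, a problem that has no approximation scheme unless $\mathrm{P}=\mathrm{NP}$ (Kann, 1991). So Theorem~\ref{th:main} cannot also require $\Hh$ to have $\Pi$. To see why the problem becomes easy without this requirement, suppose that no member of some triple currently scores. Making two members parentless and giving them to the third as parents raises the gain and creates no cycle. When no such move remains, every triple contains a scoring variable, and the gain is at least the size of any disjoint collection. \qed

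\medskip
Theorem~\ref{th:main} also gives a guarantee for the distribution behind the data, with no assumption on that distribution.

\begin{corollary}\label{cor:kl}
Fix $k$, $r$, $\eps$ and a hereditary fragmentable $\Pi$. Let $p$ be any distribution over $n$ variables with $r$ values each. From $m=O(\log(n/\delta))$ independent records, we can compute in time $O(mn^{k+1})$ a Bayesian network $q$ with at most $k$ parents per node such that, with probability at least $1-\delta$,
\[
\KL(p\,\|\,q)\le\KL(p\,\|\,q^*)+\eps n
\]
for every network $q^*$ with at most $k$ parents per node whose structure has $\Pi$.
\end{corollary}

\subsection{FRAGMENTABLE PROPERTIES}

We say that a hereditary property has \emph{small separators} if there are constants $K$ and $\beta>0$ for which the following holds. From any DAG on $s$ nodes with the property, we can remove at most $Ks^{1-\beta}$ nodes and leave components of at most $2s/3$ nodes. Such a property is fragmentable, with
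\begin{equation}\label{eq:sep}
c_\Pi(\gamma)=O(\gamma^{-1/\beta}).
\end{equation}
We recall the short argument in Appendix~\ref{app:background}. Each of the following properties has small separators:
\begin{itemize}
\item the skeleton is a forest, as it is for polytrees;
\item the skeleton has bounded treewidth;
\item the skeleton is planar, or more generally excludes a fixed graph as a minor (Alon et al., 1990);
\item the skeleton is a subgraph of a grid of fixed dimension, or of a nearest-neighbor graph with fixed dimension and a fixed number of neighbors (Miller et al., 1997).
\end{itemize}
The same is true if we impose these conditions on the moral graph, because it contains the skeleton. A moral graph that excludes a fixed minor has bounded cliques, so in that case the bound on the number of parents is automatic. The number of children of a node is unrestricted in the first three cases, and the treewidth is unrestricted in the last two. Unlike SGES, our algorithm does not need the property or the score to be invariant under equivalence.

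\subsection{GENERATING SPLICES}

We now show that only linearly many splices exist and only linearly many are applied.

Fix a shift, and join $U$ to $X$ in an undirected \emph{candidate graph} if $U\in\In_X(\bP)$ for some $\bP\in\Short_X$. The shortlist of a variable $U\notin\bR$ mentions at most $kL$ variables. Conversely, each variable in the band of $U$ has weight greater than $2^{-J}w_U$, and $\load(U)<Dw_U$, so at most $D2^J$ of them mention $U$. The candidate graph therefore has degree at most $\Delta=kL+D2^J$.

A connected set of at most $c$ nodes can be traversed from any of its members by a walk of at most $2c$ steps. Each variable thus belongs to at most $Q=(\Delta+1)^{2c}L^c$ splices, and we can enumerate them directly. We keep a queue that initially holds all splices. Whenever we apply one, we put back the at most $cQ$ splices that share a variable with it, because no other splice changes its profit.

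Every splice lies within one band $\bB$. The value of that band starts at zero and never exceeds $w(\bB)$. Each applied splice raises it by more than $\eta\min_{X\in\bB}w_X$. Hence at most $|\bB|2^J/\eta$ splices are applied in the band, and at most $n2^J/\eta$ in total.

All shifts together therefore take $n\,Q\,(c\,2^J/\eta)^{O(1)}$ steps. Building the shortlists takes at most $L$ scans of each list. The roots and the baseline take $(1/\eps)^{O(1)}n$ further steps. With (\ref{eq:params}) and (\ref{eq:sep}), we obtain the following.

\begin{proposition}\label{prop:time}
GSS is deterministic, and for fixed $k$, $\eps$ and $\Pi$ it takes $O(N)$ steps. If $\Pi$ has small separators, then $c=2^{O(1/\eps)}$, and the number of steps is
\[
(1/\eps)^{O(1)}\,N+2^{2^{O(1/\eps)}}\,n ,
\]
where the hidden constants depend only on $k$ and $\Pi$.
\end{proposition}

\section{LOWER BOUNDS}\label{sec:lower}

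In this section, we show that the main features of our result are necessary. By a \emph{scheme for $\Pi$} we mean any algorithm that, given $\eps$, has the guarantee of Theorem~\ref{th:main}. It may return any admissible DAG.

Approximation schemes for problems whose \emph{input} is planar usually depend on $1/\eps$ only through a single exponential. Here only the solution is planar, and a second exponential is unavoidable.

\begin{theorem}\label{th:lower}
There is a constant $\theta>0$ such that, given a threshold $T>0$ and an instance with $k=2$ and integer scores of size $O(n)$, it is NP-hard to distinguish the following cases:
\begin{enumerate}
\item some admissible DAG, whose moral graph is planar and has treewidth at most three, has gain at least $T$;
\item every admissible DAG has gain less than $(1-\theta/\log_2 n)\,T$.
\end{enumerate}
If the number of parents is unrestricted and the first case asks only for a skeleton that is planar and has treewidth at most two, then the same holds with $(1-\theta)T$ in the second case.
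\end{theorem}

\begin{corollary}\label{cor:eth}
Let $k\ge2$, and let $\Pi$ hold for all DAGs whose moral graph is planar and has treewidth at most three. Under the exponential time hypothesis, no scheme for $\Pi$ runs in time $N^{2^{o(1/\eps)}}$. In particular, none runs in time $2^{2^{o(1/\eps)}}N^{O(1)}$.
\end{corollary}

\noindent\textbf{Proof:}
With $\eps=\theta/\log_2 n$, such a scheme would distinguish the two cases of Theorem~\ref{th:lower} in time $2^{n^{o(1)}}$. The reduction has polynomial size, so 3-SAT on $\nu$ variables could be solved in time $2^{\nu^{o(1)}}$. This contradicts the hypothesis (Impagliazzo and Paturi, 2001). \qed

\medskip
Next we consider which properties admit a scheme at all. A class of undirected graphs is \emph{closed under topological minors} if it contains a graph whenever one of its members contains a subdivision of that graph. This covers all minor-closed classes and the classes defined by a bound on the degree.

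\begin{theorem}\label{th:dichotomy}
Let $k\ge2$, let $\mathcal{C}$ be closed under topological minors, and let $\Pi$ say that the skeleton belongs to $\mathcal{C}$.
\begin{enumerate}
\item If $\mathcal{C}$ omits some graph of maximum degree at most three, then $\Pi$ has small separators, and GSS is a linear-time scheme for $\Pi$.
\item Otherwise, there is a fixed $\eps>0$ for which the guarantee of Theorem~\ref{th:main} is NP-hard to achieve.
\end{enumerate}
\end{theorem}

The hard instances in the second case have bounded parent sets, and hence bounded clique size and bounded v-width. The three complexity measures under which SGES is efficient in the large-sample limit therefore do not suffice for arbitrary scores.

\section{CONCLUSION}\label{sec:conclude}

We have shown that structural knowledge about a good network is useful even when the data are finite and come from an arbitrary source. If the knowledge implies that the network can be fragmented, then a greedy search nearly matches its score in linear time, with the same bound on the number of parents. For planar and bounded-treewidth networks, the optimal dependence on the accuracy is $2^{2^{\Theta(1/\eps)}}$ under the exponential time hypothesis.

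Three questions remain open. First, our lower bounds are for general tables of local scores. We have not shown that the hard tables arise from the BIC or BDe score of a data set, and such scores may allow a faster scheme. Second, the networks in Theorem~\ref{th:lower} are not polytrees. It may be possible to find, in polynomial time, a DAG that scores at least as well as every polytree. Third, we do not know whether fragmentability is necessary among all hereditary properties of skeletons.

\appendix
\section*{Appendices}

Appendix~\ref{app:background} collects the known facts that we use. Appendix~\ref{app:proofs} proves Theorems~\ref{th:main}, \ref{th:lower} and~\ref{th:dichotomy} and Corollary~\ref{cor:kl}.

\section{Additional Background}\label{app:background}

\subsection{Separators}

The following argument for (\ref{eq:sep}) goes back to Lipton and Tarjan (1980). While some component has $s>c$ nodes, remove a separator from it, and charge $Ks^{-\beta}$ to each of its nodes. The components that contain a given node shrink by a factor of at least $3/2$ each time. The total charge to that node is therefore at most $Kc^{-\beta}/(1-(2/3)^\beta)$, which is at most $\gamma$ for some $c=O(\gamma^{-1/\beta})$.

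Graphs that exclude a fixed minor have separators with $\beta=1/2$ (Alon et al., 1990). If a graph of maximum degree at most three is a minor of another graph, then it is also a topological minor of that graph (Diestel, 2017, Section 1.7).

\subsection{Two Hard Problems}

Minimum vertex cover in cubic graphs is NP-hard to approximate within some constant factor greater than one (Alimonti and Kann, 2000).

Feige (1998) considers 3-CNF formulas in which every clause has three literals and every variable occurs five times. He shows that it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies a fixed positive fraction of the clauses. We use the following standard variant.

\begin{lemma}\label{lem:sat}
There is a constant $\alpha>0$ for which the following holds. Consider CNF formulas on $\nu$ variables in which each clause has two or three literals and each of the $2\nu$ literals occurs once or twice. It is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least $\alpha\nu$ clauses.
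\end{lemma}

\noindent\textbf{Proof:}
Replace the five occurrences of each variable by five new variables, and link these by a cycle of implications. Each new literal occurs once or twice, and satisfiability is preserved. Suppose that an assignment falsifies $s$ of the new clauses, and give each old variable the value of its first copy. A cycle whose copies disagree contains a falsified implication and affects at most five old clauses. Hence at most $5s$ old clauses are falsified. \qed

\section{Proofs}\label{app:proofs}

We prove Theorem~\ref{th:main} by turning the competing DAG, in several steps, into a state that the splice phase must nearly match.

\subsection{Intermediate Result: ``The Baseline Lemma''}

The following standard greedy argument lets us turn an error proportional to $W$ into a relative error.

\begin{lemma}\label{lem:baseline}
An admissible DAG with gain at least $W/(k+1)$ can be found in $O(N)$ steps.
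\end{lemma}

\noindent\textbf{Proof:}
For each $X$, fix a listed set $\mathbf{T}_X$ with gain $w_X$. Initially all variables are active. For an active $U$, let $\lambda(U)$ be the total weight of the active variables $X$ with $U\in\mathbf{T}_X$. The sum of $\lambda$ over the active variables is at most $k$ times their total weight, so some active $U$ has $\lambda(U)\le kw_U$.

Select such a $U$, and give it the parents $\mathbf{T}_U$. Give the empty set to each active $X$ with $U\in\mathbf{T}_X$. Deactivate $U$ and these variables, and repeat. Each round gains $w_U$ and deactivates weight at most $(k+1)w_U$, so the total gain is at least $W/(k+1)$.

Only selected variables have parents. If one selected variable is a parent of another, then the parent was selected later. The graph is therefore acyclic. The values $\lambda(U)$ only decrease, and each deactivation changes at most $k$ of them, so a queue gives the time bound. \qed

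\subsection{Intermediate Result: ``The Root Lemma''}

\begin{lemma}\label{lem:roots}
A set $\bR_0$ satisfying (\ref{eq:roots}) can be computed in $(1/\eps)^{O(1)}n$ steps. Moreover, $w(\bR_1)\le\eta W$.
\end{lemma}

\noindent\textbf{Proof:}
Put each variable into $\bR_0$ independently with probability $\eta$. The expected value of $w(\bR_0)$ is $\eta W$. A full call has $t$ disjoint petals, each with at most $k$ members, so it is not served with probability at most $(1-\eta^k)^t$. Each variable has at most $(tk+1)^k$ calls. By (\ref{eq:t}), the left side of (\ref{eq:roots}) has expectation at most $2\eta W$.

We now decide the membership of the variables one at a time, always so that the conditional expectation does not increase. The conditional probability that a call is not served is a product over its petals. It has to be updated only when we decide one of the at most $tk$ variables in those petals. This gives the time bound.

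Each shortlist mentions at most $kL$ variables. Therefore $D\,w(\bR_1)\le\sum_U\load(U)\le kLW$, and the last claim follows from $D=kL/\eta$. \qed

\subsection{Intermediate Result: ``The Shortlist Lemma''}

The next lemma holds for every admissible DAG. It shows that the selection phase loses little, and that it introduces no new edges except those out of the roots.

\begin{lemma}\label{lem:short}
For every admissible DAG $\G$, there are sets $\bP_X\in\Short_X$, one for each $X\notin\bR$, such that
\[
\bP_X\setminus\bR\subseteq\Pa{\G}{X}
\qquad\text{and}\qquad
\sum_{X\notin\bR}g_X(\bP_X)\ge\Gain(\G)-3\eta W .
\]
\end{lemma}

\noindent\textbf{Proof:}
Fix $X\notin\bR$, and let $\bP=\Pa{\G}{X}$. If $\bP\in\Short_X$, take $\bP_X=\bP$.

Otherwise, among the calls \textsc{Shortlist}$(X,\bC)$ with $\bC\subseteq\bP$, consider one with $\bC$ as large as possible. Such a call exists because the first call has $\bC=\emptyset$. No petal chosen in this call meets $\bP$, because a common member $U$ would lead to a call with the larger set $\bC\cup\{U\}\subseteq\bP$. Thus $\bP$ was eligible throughout the call and was never chosen. It follows that the call is full, and that each of its $t$ sets has gain at least $g_X(\bP)$.

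If $\bR_0$ serves this call, let $\bP_X$ be a chosen set whose petal lies in $\bR_0$. Then $\bP_X\setminus\bR\subseteq\bC\subseteq\bP$ and $g_X(\bP_X)\ge g_X(\bP)$. If $\bR_0$ does not serve the call, let $\bP_X=\emptyset$.

Gain is lost only at roots and at variables that have an unserved full call, and the loss at each is at most its weight. By Lemma~\ref{lem:roots}, these weights sum to at most $3\eta W$. \qed

\subsection{Intermediate Result: ``The Band Lemma''}

Weights may differ by arbitrarily large factors, so a set with few nodes need not have small weight. Bands remove this difficulty. The next lemma shows that the adjusted gains pay for all edges that run from a lower band to a higher one, and that the payment is small.

\begin{lemma}\label{lem:band}
\begin{enumerate}
\item For any shift, repairing a state gives an admissible DAG whose gain is at least the value of the state.
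\item For any sets $\bP_X\in\Short_X$, one for each $X\notin\bR$, there is a shift for which $\sum_{X\notin\bR}w(\Low_X(\bP_X))\le\eta W$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:}
For the first part, suppose that the repaired graph has a directed cycle. Every node on the cycle has a parent, so none is a root and none belongs to any set $\Low_X(\bP_X)$. The band therefore never increases along an edge of the cycle, and so it is constant. The cycle then consists of inner edges, which is impossible in a state. Emptying the parent set of $U$ loses at most $w_U$, so the repaired DAG has gain at least
\[
\sum_{X\notin\bR}g_X(\bP_X)-w\Big(\bigcup_{X\notin\bR}\Low_X(\bP_X)\Big)\ \ge\ \sum_{X\notin\bR}a_X(\bP_X).
\]

For the second part, choose the shift uniformly at random. Consider $U\in\bP_X\setminus\bR$, and let $d=\lfloor\log_2w_X\rfloor-\lfloor\log_2w_U\rfloor$. If $d\le0$, then $U$ is never in a lower band than $X$. If $d\ge1$, then it is in a lower band with probability at most $d/J$, and
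\[
d\le2^{d-1}\le w_X/w_U .
\]
In either case, the expected contribution of $U$ to $w(\Low_X(\bP_X))$ is at most $w_X/J$. Summing over the at most $k$ members of each $\bP_X$ bounds the expected total by $kW/J=\eta W$. \qed

\subsection{Intermediate Result: ``The Fragment Lemma''}

This is the only step that uses the property $\Pi$.

\begin{lemma}\label{lem:fragment}
Let $\G$ be an admissible DAG that has $\Pi$. For some shift, there is a state with value at least $\Gain(\G)-5\eta W$ whose inner edges form components of at most $c$ nodes.
\end{lemma}

\noindent\textbf{Proof:}
Take the sets $\bP_X$ from Lemma~\ref{lem:short} and the shift from the second part of Lemma~\ref{lem:band}. Every inner edge is an edge of $\G$, so these sets form a state. Its value is at least $\Gain(\G)-4\eta W$.

Let $\bB$ be the set of variables in one band. Because $\Pi$ is hereditary, it holds for the subgraph of $\G$ induced by $\bB$. Hence there is a set $\bF\subseteq\bB$ with $|\bF|\le\gamma|\bB|$ whose removal from this subgraph leaves components of at most $c$ nodes. The weights in $\bB$ are within a factor of $2^J$ of each other, so $w(\bF)\le\gamma2^Jw(\bB)$.

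Give the empty set to every member of $\bF$ and to every variable that has an inner edge from $\bF$. No inner edge now touches $\bF$, so the inner edges in $\bB$ form components of at most $c$ nodes. No member of $\bF$ is in $\bR_1$, so the value falls by at most
\[
\sum_{U\in\bF}\big(w_U+\load(U)\big)\le(D+1)\,w(\bF)\le(D+1)\gamma2^J\,w(\bB)=\eta\,w(\bB).
\]
Doing this in every band loses at most $\eta W$. \qed

\subsection{Main Result: Proof of Theorem~\ref{th:main}}

The returned DAG $\Hh$ is admissible by Lemmas~\ref{lem:baseline} and~\ref{lem:band}. Let $\G$ be an admissible DAG that has $\Pi$. Take the shift $j$ and the state $(\bP^*_X)$ from Lemma~\ref{lem:fragment}, and let $(\bP_X)$ be the state at which GSS stops for this shift.

The components formed by the inner edges of $(\bP^*_X)$, including single nodes, partition $\bV\setminus\bR$. Each component $\bA$, together with the sets $\bP^*_X$ for $X\in\bA$, is a splice. It is not profitable at $(\bP_X)$, so
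\[
\sum_{X\in\bA}a_X(\bP_X)\ \ge\ \sum_{X\in\bA}a_X(\bP^*_X)-\eta\,w(\bA).
\]
Summing over the components shows that $(\bP_X)$ has value at least $\Gain(\G)-6\eta W$. By the first part of Lemma~\ref{lem:band},
\[
\Gain(\Hh)\ge\Gain(\Hh_j)\ge\Gain(\G)-6\eta W .
\]
Because $\Hh$ is at least as good as the baseline, $0\le W\le(k+1)\Gain(\Hh)$. Hence
\[
\Gain(\G)\le\big(1+6\eta(k+1)\big)\Gain(\Hh)\le(1+\eps)\Gain(\Hh).
\]
Multiplying by $1-\eps$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:kl}}

We may assume that $\eps<1$. Let $\xi=\eps/4$ and $M=\lceil2r/\xi\rceil$. Call a conditional probability table \emph{coarse} if its entries are positive multiples of $1/M$.

For every table there is a coarse table whose entries are at least $1-r/M$ times as large. To find it, multiply each entry by $1-r/M$, round up to a positive multiple of $1/M$, and distribute the remaining mass arbitrarily. This lowers the expected log-likelihood by at most $-\ln(1-r/M)\le\xi$ for each variable.

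List every set of at most $k$ parents, and let $\Score(X,\bP)$ be the highest average log-likelihood on the records of a coarse table for $X$ given $\bP$. There are at most $(n+1)^{k+1}M^{r^{k+1}}$ choices of a variable, a parent set and a coarse table. Each log-likelihood lies in $[-\ln M,0]$. By Hoeffding's inequality and a union bound, $m=O(\log(n/\delta))$ records make all of these averages accurate to within $\xi$, with probability at least $1-\delta$.

Every DAG has gain at most $n\ln M$. Running GSS with accuracy $\xi/\ln M$ therefore loses at most $\xi n$ in score against the structure of $q^*$. Let $q$ use the returned DAG and its best coarse tables. Compared with $q^*$, it loses at most $\xi n$ in expected log-likelihood from coarsening, $2\xi n$ from sampling, and $\xi n$ from the search. The difference in expected log-likelihood equals $\KL(p\,\|\,q)-\KL(p\,\|\,q^*)$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

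We reduce from the problem in Lemma~\ref{lem:sat}, with $\nu\ge2$. Every node scores zero with the empty parent set, and scores its weight with any other listed set. There are three kinds of nodes.
\begin{itemize}
\item \emph{Tree nodes.} Take a binary tree of depth $\lceil\log_2\nu\rceil$ with one leaf for each variable of the formula, and call its top node $Z$. The weight of a tree node is twice the number of leaves at or below it. An internal node lists one non-empty set, consisting of the two nodes immediately below it. A leaf lists two singletons, one for each of the two literal nodes of its variable.
\item \emph{Literal nodes.} Each literal has a node of weight two. It lists $\{Z\}$ and the set of the occurrence nodes of that literal.
\item \emph{Occurrence nodes.} Each occurrence of a literal in a clause has a node. Its weight is two if the literal occurs once, and one if the literal occurs twice. It lists $\{Z,O\}$ for every other occurrence node $O$ of the same clause.
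\end{itemize}
All listed sets have at most two members, and $\nu\le n=O(\nu)$. The literal nodes and the occurrence nodes each have total weight $4\nu$, so
\[
W\le8\nu+2\nu(\log_2\nu+2)\le14\,\nu\log_2n .
\]
The gain of an admissible DAG is $W$ minus the weight of its parentless nodes. Let $T=W-2\nu$.

\paragraph{Satisfiable formulas.}
Fix a satisfying assignment, and choose parents as follows.
\begin{itemize}
\item The occurrences of true literals have no parents.
\item Each true literal node takes its occurrences.
\item Each leaf takes its true literal node, and each internal tree node takes its non-empty set.
\item Each false literal node takes $\{Z\}$.
\item Each false occurrence takes $Z$ and one true occurrence of its clause.
\end{itemize}
Reading this list from the top, with the tree in bottom-up order, gives a topological order. The parentless nodes have weight $2\nu$, so the gain is $T$.

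After we delete $Z$, the skeleton is a forest. Indeed, the true literal nodes hang from the leaves, the true occurrences hang from their literal nodes, and each false occurrence hangs from one true occurrence. Moralizing adds edges at $Z$, and it adds edges that complete triangles between a node and its two parents. These triangles share no edges. After we delete $Z$ from the moral graph, every block is therefore a single node, an edge or a triangle. Such a graph is outerplanar and has treewidth at most two. Restoring $Z$ gives a planar graph of treewidth at most three.

\paragraph{Formulas that are far from satisfiable.}
Consider any admissible DAG. Call a variable of the formula \emph{intact} if the following nodes all have parents: its leaf, every tree node above that leaf, and the literal node that the leaf takes as its parent. We call that literal the \emph{chosen} literal of the intact variable. Let $b$ be the number of variables that are not intact.

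Each of these $b$ variables lies at or below a parentless tree node, or has a parentless literal node. A tree node has weight two for each leaf at or below it. The parentless tree and literal nodes therefore have total weight at least $2b$.

The node of a chosen literal is an ancestor of $Z$. It cannot have $Z$ as a parent, so its parents are its occurrences. These occurrences are also ancestors of $Z$, and every non-empty set that they list contains $Z$. Hence they are parentless. Together they have weight $2(\nu-b)$.

Now make every chosen literal true, and assign the other variables arbitrarily. At least $\alpha\nu$ clauses are falsified. In each such clause, the occurrence that comes first in a topological order is parentless. It has weight at least one, and it is not an occurrence of a chosen literal.

The parentless nodes thus have weight at least $2b+2(\nu-b)+\alpha\nu$, and the gain is at most $T-\alpha\nu$. Because $T\le14\,\nu\log_2n$, the first claim holds with $\theta=\alpha/15$.

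\paragraph{An unrestricted number of parents.}
Replace the binary tree by a tree in which all $\nu$ leaves lie immediately below $Z$, and let $Z$ list the set of all leaves. Then $W=12\nu$, and both bounds on the gain hold as before. In the satisfiable case, the skeleton is again a forest together with the node $Z$, so it is planar and has treewidth at most two. In the other case, the gain is at most $T-\alpha\nu<(1-\theta)T$. \qed

\subsection{Proof of Theorem~\ref{th:dichotomy}}

The class $\mathcal{C}$ is closed under subgraphs, so $\Pi$ is hereditary. Suppose that $\mathcal{C}$ omits a graph of maximum degree at most three. Then no member of $\mathcal{C}$ contains that graph as a topological minor, and hence none contains it as a minor. By Appendix~\ref{app:background}, $\Pi$ has small separators. Theorem~\ref{th:main} and Proposition~\ref{prop:time} give the first part.

For the second part, take a cubic graph with $s$ vertices whose smallest vertex cover has size $\tau$. Note that $\tau\ge s/2$. Replace each vertex $v$ by a directed path
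\[
v_1\to v_2\to v_3\to v_4 .
\]
Give this path three entrances, two at $v_1$ and one at $v_2$, and three exits, one at $v_3$ and two at $v_4$. For each ordered pair $(u,v)$ of adjacent vertices, add an edge from an unused exit of $u$ to an unused entrance of $v$. In the resulting directed graph, every node has total degree three and in-degree one or two.

Each node lists the empty set with score zero, and the set of all its in-neighbors with score one. Every admissible DAG then has a skeleton of maximum degree at most three, and so has $\Pi$.

For each edge $uv$ of the cubic graph, the paths of $u$ and $v$ together contain a directed cycle. In an admissible DAG, the vertices whose paths contain a parentless node therefore form a vertex cover. Conversely, every directed cycle visits the paths of two adjacent vertices, and it passes through $v_2$ for every path $v$ that it visits. Emptying the parent set of $v_2$ for each $v$ in a vertex cover thus leaves a DAG. The best gain is therefore $4s-\tau$.

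A DAG with gain at least $(1-\eps)(4s-\tau)$ has at most $\tau+4s\eps\le(1+8\eps)\tau$ parentless nodes, and it yields a vertex cover of at most this size. For a small enough constant $\eps$, finding such a cover is NP-hard. \qed

\begin{thebibliography}{99}\small

\bibitem{AKN} P. Abbeel, D. Koller, and A. Y. Ng. Learning factor graphs in polynomial time and sample complexity. \emph{Journal of Machine Learning Research}, 7, 2006.

\bibitem{AK} P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. \emph{Theoretical Computer Science}, 237, 2000.

\bibitem{AST} N. Alon, P. Seymour, and R. Thomas. A separator theorem for nonplanar graphs. \emph{Journal of the American Mathematical Society}, 3, 1990.

\bibitem{Baker} B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{Journal of the ACM}, 41, 1994.

\bibitem{BGJSV} A. Bhattacharyya, S. Gayen, P. George John, S. Sen, and N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914, 2024.

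\bibitem{CH} T. M. Chan and S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. \emph{Discrete and Computational Geometry}, 48, 2012.

\bibitem{C96} D. M. Chickering. Learning Bayesian networks is NP-complete. In \emph{Learning from Data: Artificial Intelligence and Statistics V}. Springer, 1996.

\bibitem{C02} D. M. Chickering. Optimal structure identification with greedy search. \emph{Journal of Machine Learning Research}, 3, 2002.

\bibitem{C20} D. M. Chickering. Statistically efficient greedy equivalence search. In \emph{UAI}, 2020.

\bibitem{CHM} D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. \emph{Journal of Machine Learning Research}, 5, 2004.

\bibitem{CM} D. M. Chickering and C. Meek. Selective greedy equivalence search: Finding optimal Bayesian networks using a polynomial number of score evaluations. In \emph{UAI}, 2015. arXiv:1506.02113.

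\bibitem{CL} C. Chow and C. Liu. Approximating discrete probability distributions with dependence trees. \emph{IEEE Transactions on Information Theory}, 14, 1968.

\bibitem{Das} S. Dasgupta. Learning polytrees. In \emph{UAI}, 1999.

\bibitem{Die} R. Diestel. \emph{Graph Theory}. Springer, fifth edition, 2017.

\bibitem{Edm} J. Edmonds. Optimum branchings. \emph{Journal of Research of the National Bureau of Standards}, 71B, 1967.

\bibitem{EM} K. Edwards and C. McDiarmid. New upper bounds on harmonious colorings. \emph{Journal of Graph Theory}, 18, 1994.

\bibitem{Fei} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45, 1998.

\bibitem{FZU} M. Franquesa Mon\'es, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

\bibitem{FNP} N. Friedman, I. Nachman, and D. Pe'er. Learning Bayesian network structure from massive datasets: The ``sparse candidate'' algorithm. In \emph{UAI}, 1999.

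\bibitem{GK} R. Ganian and V. Korchemna. The complexity of Bayesian network learning: Revisiting the superstructure. In \emph{NeurIPS}, 2021.

\bibitem{GMR} P. Gopalan, R. Meka, and O. Reingold. DNF sparsification and a faster deterministic counting algorithm. \emph{Computational Complexity}, 22, 2013.

\bibitem{GrK} N. Gr\"uttemeier and C. Komusiewicz. Learning Bayesian networks under sparsity constraints: A parameterized complexity analysis. \emph{Journal of Artificial Intelligence Research}, 74, 2022.

\bibitem{HQ} S. Har-Peled and K. Quanrud. Approximation algorithms for polynomial-expansion and low-density graphs. \emph{SIAM Journal on Computing}, 46, 2017.

\bibitem{HSS} J. Harviainen, F. Sommer, and M. Sorge. Exact and approximate algorithms for polytree learning. arXiv:2605.03622, 2026.

\bibitem{Hof} K.-U. H\"offgen. Learning and robust learning of product distributions. In \emph{COLT}, 1993.

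\bibitem{IP} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62, 2001.

\bibitem{Kann} V. Kann. Maximum bounded 3-dimensional matching is MAX SNP-complete. \emph{Information Processing Letters}, 37, 1991.

\bibitem{KS} D. Karger and N. Srebro. Learning Markov networks: Maximum bounded tree-width graphs. In \emph{SODA}, 2001.

\bibitem{KP} J. H. Korhonen and P. Parviainen. Exact learning of bounded tree-width Bayesian networks. In \emph{AISTATS}, 2013.

\bibitem{LT} R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. \emph{SIAM Journal on Computing}, 9, 1980.

\bibitem{LWZ} S. Lovett, K. Wu, and J. Zhang. Decision list compression by mild random restrictions. In \emph{STOC}, 2020.

\bibitem{MTTV} G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. \emph{Journal of the ACM}, 44, 1997.

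\bibitem{Mon} B. Monien. How to find long paths efficiently. \emph{Annals of Discrete Mathematics}, 25, 1985.

\bibitem{MR} N. H. Mustafa and S. Ray. Improved results on geometric hitting set problems. \emph{Discrete and Computational Geometry}, 44, 2010.

\bibitem{OS} S. Ordyniak and S. Szeider. Parameterized complexity results for exact Bayesian network structure learning. \emph{Journal of Artificial Intelligence Research}, 46, 2013.

\bibitem{Zie} V. Ziegler. Approximation algorithms for restricted Bayesian network structures. \emph{Information Processing Letters}, 108, 2008.

\end{thebibliography}
\end{document}
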